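# A Sharp Noise Threshold for Sampling Posteriors of Noised Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling with a diffusion prior $p_0$ and a convex negative log-likelihood $R$ is hard in the worst case. A natural relaxation is to sample from $\mu_t\propto p_te^{-R}$, where $p_t$ is the prior after time $t$ of Ornstein–Uhlenbeck noise. We determine the cost of this relaxation. For sub-Gaussian priors on $\mathbb R^d$ with Lipschitz score, and $t$ above an absolute constant, it takes $\exp(\Theta(de^{-4t}))$ score queries, up to polynomial factors. Polynomially many queries therefore suffice exactly when $t\ge\frac14\log(d/\log d)-O(1)$. The lower bound is unconditional, allows exact scores at all noise levels, and has constant regularity parameters. The upper bound is attained by Annealed Langevin Monte Carlo. In particular, the polynomial-time $\mathsf{KL}$ guarantee at small noise stated by Parulekar, Rout, Shanmugam and Shakkottai cannot hold for any algorithm. We also construct priors whose true posterior needs no queries at all, while the posterior of the noised prior needs exponentially many.

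## 1 Introduction

A score-based generative model represents a prior $p_0$ through the scores $\nabla\log p_t$ of its noised versions. These scores are enough to sample from $p_0$ efficiently (Chen et al., 2023). In an inverse problem we are also given a negative log-likelihood $R$, such as $\frac12\|Ax-y\|^2$, and want a sample from $\mu_0\propto p_0e^{-R}$. Under standard complexity assumptions this is intractable (Gupta et al., 2024; Bruna and Han, 2024).

Parulekar et al. (2025) proposed a weaker target:

$$\mu_t\propto p_te^{-R}.\tag{Posterior of a Noised Prior}$$

At $t=\infty$ this measure is strongly log-concave and does not depend on the prior. Their algorithm, Annealed Langevin Monte Carlo (ALMC), starts there and slowly lowers $t$. They state that in polynomial time its output is close to $\mu_\tau$ in $\mathsf{KL}$, for a polynomially small $\tau$, and close to $\mu_0$ in Fisher divergence. The first guarantee is the one that controls the weights of the modes, and it becomes more informative as $\tau$ decreases. How far along the path $t\mapsto\mu_t$ can an efficient algorithm go?

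**Contributions.** We answer this question under the assumptions of Parulekar et al. The answer is governed by $\Lambda=de^{-4t}$.

a. Every algorithm needs $e^{\Omega(\Lambda)}/d^2$ exact score queries to approximate $\mu_\tau$ for even one $\tau\le t$ (Theorem 4.2). The hard priors are mixtures of centered Gaussians with covariances between $I/2$ and $I$, and $R$ is quadratic. This refutes the stated $\mathsf{KL}$ guarantee. Section 2.1 locates the error in its proof.

b. Once $t$ exceeds an absolute constant, ALMC samples from $\mu_t$ in $\mathrm{poly}(d)\,e^{O(\Lambda)}$ steps (Theorem 4.5). It is thus optimal among all algorithms, up to polynomial factors and the constant in the exponent. Below the query bound in (a), no algorithm improves the worst-case $\mathsf{KL}$ error of the prior-free distribution $\mu_\infty$ by more than a constant factor (Corollary 4.6).

c. Noising the prior can itself cause the hardness. For one family of priors, $\mu_0$ can be sampled to error $e^{-\Omega(d)}$ with no queries, while $\mu_t$ at a constant $t$ needs $e^{\Omega(d)}$ queries (Theorem 4.3).

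We also show that for one explicit prior with closed-form scores, the problem is NP-hard for $t\le(\frac14-\epsilon)\log d$ (Proposition 4.8).

**Notation:** We write $\gamma=\mathcal N(0,I)$. The measure $p_t$ is the law of $e^{-t}X+\sqrt{1-e^{-2t}}Z$ for independent $X\sim p_0$ and $Z\sim\gamma$, and $p_\infty=\gamma$. The Fisher divergence is $\mathsf{FI}(\rho\|\nu)=\mathbb E_\rho\|\nabla\log(\rho/\nu)\|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.1 Related Works

**Hardness of posterior sampling:** Gupta et al. (2024) assume one-way functions. Bruna and Han (2024) reduce from Ising models. Moitra et al. (2026) prove NP-hardness for rank-one quadratic $R$ with exponentially large entries. The first two constructions tolerate slight smoothing, so they already give conditional evidence against a $\mathsf{KL}$ guarantee at very small noise. They do not give hardness when the noise dominates the signal. Our lower bound needs no complexity assumption and persists until the signal amplitude $e^{-t}$ is about $d^{-1/4}$.

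**Query lower bounds:** Xun and Price (2026) prove a $\tilde\Omega(\sqrt d)$ bound for sampling the prior from approximate scores. He and Zhang (2025) prove exponential bounds for non-log-concave sampling without access to smoothed scores. Chehab et al. (2024) show that Langevin dynamics with geometric tempering can be exponentially slow. Our proof reduces to the matrix-vector query model of Sun et al. (2019). Hiding one coordinate in Gaussian noise and averaging over its location is an idea from adaptive sensing (Arias-Castro et al., 2013; Price and Woodruff, 2013).

**Smoothing and isoperimetry:** Bardet et al. (2018) treat Gaussian convolutions of compactly supported measures as log-Lipschitz perturbations of a Gaussian. For sub-Gaussian $p_0$, Chen et al. (2021) give $p_t$ a log-Sobolev constant $\exp(O(de^{-2t}))$, which is polynomial only from $t\approx\frac12\log d$ onward. Our upper bound allows a likelihood and has exponent $de^{-4t}$. It combines a score estimate with results of Brigati and Pedrotti (2024) and Vempala and Wibisono (2019). Linear-growth estimates for smoothed scores appear earlier in Polyanskiy and Wu (2016).

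## 2 Background

**Score queries:** A *sampler* knows $R$, the dimension, the regularity parameters and the target noise level. It adaptively chooses pairs $(u,x)\in[0,\infty)\times\mathbb R^d$ and receives the exact vector $\nabla\log p_u(x)$. Its randomness and computation are unrestricted. We count queries in the worst case and write $\rho$ for the law of its output.

**Log-Sobolev inequalities:** A measure $\nu$ satisfies $\alpha$-LSI if $\mathsf{KL}(\rho\|\nu)\le\frac1{2\alpha}\mathsf{FI}(\rho\|\nu)$ for all $\rho$.

**Annealed Langevin:** A Langevin step towards $\nu$ with step size $\delta$ is

$$X\leftarrow X+\delta\nabla\log\nu(X)+\sqrt{2\delta}\,\xi,\qquad \xi\sim\gamma.\tag{LMC}$$

ALMC draws $X\sim\gamma$ and takes $T$ steps towards $\mu_\infty$ (the *warm start*). It then takes one step towards $\mu_{T_{ws}-j\delta/\kappa}$ for each $j=0,1,\dots$ (the *annealing phase*). We stop it when the noise level reaches $t$. Each annealing step uses one query.

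### 2.1 Mode Weights and the Action

The error of annealed Langevin dynamics is bounded by the *action* of the path, which is the integral of its squared $W_2$ speed (Guo et al., 2024). Lemma B.2 of Parulekar et al. bounds the $W_1$ speed of $\mu_t$ using an estimate on $\partial_t\log\mu_t$. It then uses the inequality $W_2\le\sqrt{\mathfrak m}\,W_1$ for $\mathfrak m$-sub-Gaussian measures.

That inequality is false. Between $\delta_0$ and $(1-\epsilon)\delta_0+\epsilon\delta_1$ we have $W_1=\epsilon$ and $W_2=\sqrt\epsilon$. It fails when weight moves between separated modes, and this does happen along $\mu_t$. Their Theorem 4.4 and their $\mathsf{KL}+\mathsf{FI}$ corollary depend on this lemma. Our results rule out these two conclusions. They do not conflict with a guarantee in $\mathsf{FI}$ alone.

## 3 A Hard Instance for Annealed Posterior Sampling

We store information in variances. A block of $n$ coordinates with variance $v$ has variance $1+e^{-2t}(v-1)$ after noising. Two values of $v$ remain distinguishable as long as $ne^{-4t}$ is large, so $\mathbb R^d$ has room for order $de^{-4t}$ such bits.

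Fix integers $n,k$ with $4nk\le d$. We use two halves $x,x'\in(\mathbb R^n)^{2k}$, each made of $2k$ blocks. The remaining coordinates are independent standard Gaussians on which $R$ does not depend, and we omit them from the notation.

- **Components.** For $\lambda\in Q=[1,2]^{2k}$, let $g_{u,\lambda}$ be the Gaussian density with independent blocks $x_b\sim\mathcal N(0,v_bI_n)$, where $v_b=1-e^{-2u}+e^{-2u}/\lambda_b$. Let $\pi$ be the probability measure on $Q$ with density $\prod_b2(\lambda_b-1)$.

- **Code.** Choose $\chi^1,\dots,\chi^N\in\{\pm1\}^k$ at pairwise Hamming distance at least $k/4$, with $e^{k/8}\le N\le2^k$. A greedy choice works, by Hoeffding's inequality. Define $z^i\in Q$ by
$$z^i_{2l-1}=\tfrac32-\tfrac14\chi^i_l,\qquad z^i_{2l}=\tfrac32+\tfrac14\chi^i_l.$$
Let $B_i$ be the closed ball of radius $\sqrt k/100$ around $z^i$. Since $\|z^i-z^j\|^2\ge k/8$, distinct balls are at distance at least $\sqrt k/3$.

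- **Bumps.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12 10^{-4}]$ and $0$ on $[10^{-4},\infty)$. Put
$$\beta_i(\lambda)=\phi(\|\lambda-z^i\|^2/k),\qquad\zeta_{ij}(\lambda,\lambda')=\beta_i(\lambda)\beta_j(\lambda').$$
By the chain rule there is an absolute $C_0\ge1$ such that $\|\nabla^2\zeta_{ij}\|_{\rm op}\le C_0/k$ on $\mathbb R^{4k}$ and $\|\nabla\zeta_{ij}\|_\infty\le C_0/k$ on $Q^2$. Set
$$\eta=\frac1{100C_0},\qquad M=\lfloor\eta nk\rfloor,\qquad\Psi_{ij}=(1+\zeta_{ij})^M-1.$$

Call $W\in\mathbb R^{N\times N}$ *admissible with index $J$* if its off-diagonal entries lie in $[\frac12,\frac32]$, $W_{JJ}=1$, and its other diagonal entries vanish. For such $W$ and $0<a\le\frac12$, define

$$F_W=1+\sum_{i,j}W_{ij}\Psi_{ij},\qquad R_a(x,x')=\frac a2\|x-x'\|^2,$$

$$p^W_u(x,x')\propto\iint F_W(\lambda,\lambda')\,g_{u,\lambda}(x)\,g_{u,\lambda'}(x')\,d\pi(\lambda)\,d\pi(\lambda').\tag{1}$$

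The prior is $p^W_0$, and its noised versions are the $p^W_u$. The likelihood rewards agreement between the halves, so it selects the one nonzero diagonal entry of $W$.

**A note on the bumps:** The form of $\Psi_{ij}$ serves two purposes. The Hessian of $\log(1+\Psi_{ij})$ is small, although the bump is exponentially tall. This keeps the prior score Lipschitz with an absolute constant. Also, $\Psi_{ij}$ is a sum of only $M$ products of a function of $\lambda$ with a function of $\lambda'$. This limits what an exact score can reveal about $W$.

## 4 Results

We state the results here with proof sketches. Complete proofs are in the appendices. The assumptions are those of Parulekar et al.

**Assumption 4.1.**

(i) $\mathbb E_{p_0}e^{\langle v,X\rangle}\le e^{\mathfrak m^2\|v\|^2/2}$ for all $v$, where $\mathfrak m\ge1$. In particular $p_0$ is centered.

(ii) $\nabla\log p_0$ is $\mathfrak L$-Lipschitz.

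(iii) $R\ge0$ is smooth and convex, $\nabla^2R\preceq\mathfrak RI$, and $R(\mathfrak x)=0$ for some $\mathfrak x$ with $\|\mathfrak x\|\le\mathfrak D$.

Let $\mathcal I_d$ be the set of instances $(p_0,R)$ on $\mathbb R^d$ satisfying these conditions with $\mathfrak m=\mathfrak R=1$, $\mathfrak L=48$ and $\mathfrak D=0$.

**Lower bounds:** A single instance defeats a given sampler at all levels up to $t$.

**Theorem 4.2.** *Let $t\ge0$ and $\Lambda=de^{-4t}\ge C$. There is a quadratic $R$ with the following property. For every sampler making at most $e^{c\Lambda}/d^2$ queries, there is a prior $p_0$ with $(p_0,R)\in\mathcal I_d$ such that, for all $\tau\in[0,t]$,*

$$\mathsf{TV}(\rho,\mu_\tau)\ge1-e^{-c\Lambda},\qquad\mathsf{KL}(\mu_\tau\|\rho)\ge c\Lambda,\qquad\mathsf{KL}(\rho\|\mu_\tau)\ge c\Lambda.\tag{2}$$

*Proof Sketch.* Take $n\asymp e^{4t}$ and $k\asymp\Lambda$ in (1). A sample from $\mu_\tau$ reveals $J$ through its block norms. A score query can be answered with at most $d^2$ vector-matrix products with $W$. If the off-diagonal entries of $W$ carry independent Gaussian perturbations, these products say little about $W_{jj}$ unless the span of the queries correlates with $e_j$. A low-dimensional span can do that for only a small fraction of the indices. ∎

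With a stronger measurement, the same priors give a path that is easy at both ends.

**Theorem 4.3.** *There is an absolute constant $t_1$ such that the following holds whenever $t\ge t_1$ and $\Lambda=de^{-4t}\ge C$. There are a quadratic $R$, a family $\mathcal F$ of priors with $\mathcal F\times\{R\}\subset\mathcal I_d$, and an explicit distribution $\mu^\circ$ such that:*

1. *Every prior in $\mathcal F$ has $\mathsf{TV}(\mu_0,\mu^\circ)\le e^{-cd}$.*
2. *For every sampler making at most $e^{c\Lambda}/d^2$ queries, some prior in $\mathcal F$ satisfies (2) for all $\tau\in[t_1,t]$.*

*Proof Sketch.* Take $a=\frac12$. Without noise, the likelihood favors small variances so strongly that the constant term of $F_W$ outweighs all the bumps. Noise weakens this preference by a factor $e^{-2\tau}$ and leaves the heights of the bumps unchanged. ∎

**Upper bounds:** Write $s_t=\mathfrak m^2e^{-2t}$ and $D=\sqrt d+\mathfrak D$. The next two results use only parts (i) and (iii) of Assumption 4.1.

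**Lemma 4.4.** *If $s_t\le1/600$, then $\mathsf{KL}(\mu_t\|\mu_\infty)\le Cs_t^2D^2$.*

**Theorem 4.5.** *Let $s_t\le1/600$ and $0<\varepsilon<1/2$. There are $\kappa$ and $\delta$, depending only on $d,t,\varepsilon,\mathfrak m,\mathfrak R,\mathfrak D$, with*

$$\kappa/\delta\le\mathrm{poly}(d,\mathfrak D,\mathfrak R,1/\varepsilon)\cdot\exp(Cs_t^2D^2),$$

*such that ALMC with $T_{ws}=t+1$ and any $T\le\kappa/\delta$, stopped at level $t$, has $\mathsf{TV}(\rho,\mu_t)\le\varepsilon$. Moreover, the mixture $\rho'=(1-\varepsilon)\rho+\varepsilon\mathcal N(0,2I)$ satisfies*

$$\mathsf{KL}(\mu_t\|\rho')\le2\varepsilon\big(1+(1+\mathfrak R)D^2+\log(1/\varepsilon)\big).$$

*Proof Sketch.* Tweedie's formula puts a factor $e^{-t}$ in front of the denoiser. Sub-Gaussianity shows that the denoiser carries a second such factor. On a ball that the algorithm rarely leaves, $\mu_t$ is therefore a log-Lipschitz perturbation of $\mu_\infty$ with constant about $s_tD$. Such a perturbation costs a factor $\exp(O(1+s_t^2D^2))$ in the log-Sobolev constant. ∎

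Let $q^*(d,t)$ be the least number of queries with which a sampler achieves $\mathsf{TV}(\rho,\mu_t)\le1/4$ on all of $\mathcal I_d$. Theorems 4.2 and 4.5 and Lemma 4.4 immediately give the following.

**Corollary 4.6.** *For $d\ge2$, $t\ge\frac12\log600$ and $\Lambda=de^{-4t}$,*

$$c\Lambda-C\log d\ \le\ \log(1+q^*(d,t))\ \le\ C\Lambda+C\log d.$$

*If also $\Lambda\ge C$, then for every budget between $0$ and $e^{c\Lambda}/d^2$ queries, the minimax value of $\mathsf{KL}(\mu_t\|\rho)$ over $\mathcal I_d$ is $\Theta(\Lambda)$. This order is attained by $\rho=\mu_\infty$.*

*For any sequence $t=t(d)\ge0$, the quantity $q^*(d,t)$ is polynomially bounded if and only if $t\ge\frac14\log(d/\log d)-O(1)$.*

### 4.1 Local and Global Guarantees: the Implications of Corollary 4.6

One might hope to recover a simultaneous $\mathsf{KL}$ and $\mathsf{FI}$ guarantee by accepting more noise. This fails even if the noise level is chosen after the instance.

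**Corollary 4.7.** *Let $d\ge C$. For every sampler making at most $e^{cd}$ queries, there is an instance in $\mathcal I_d$ on which either $\mathsf{FI}(\rho\|\mu_0)\ge cd$, or $\mathsf{TV}(\rho,\mu_\tau)\ge\frac12$ for every $\tau\in[0,\infty]$.*

The priors in (1) have long descriptions. The same constant $\frac14$ appears for a prior that is fully known, at the price of a complexity assumption and a polynomial $\mathfrak L$.

**Proposition 4.8.** *Fix $\epsilon\in(0,\frac14)$ and levels $0\le t(d)\le(\frac14-\epsilon)\log d$. Consider priors that are products of copies of $\frac12\mathcal N(0,\frac32I_m)+\frac12\mathcal N(0,\frac34I_m)$, and quadratic $R$ with $\mathfrak R=1$ and $\mathfrak D=\sqrt d$. These priors have $\mathfrak m^2=\frac32$ and $\mathfrak L=O(d)$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm samples within $\mathsf{TV}$ distance $\frac14$ of $\mu_{t(d)}$ on all such instances.*

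## 5 Conclusion

The posterior of a noised prior becomes tractable in the worst case at noise level $\frac14\log(d/\log d)$, up to an additive constant, and ALMC reaches this level. At that point the target is within $O(\log d)$ in $\mathsf{KL}$ of a distribution that ignores the prior. A polynomial guarantee at lower noise therefore needs assumptions beyond sub-Gaussianity, smoothness and convexity.

Our bounds do not identify the constant in the exponent. They also concern worst-case measurements, as Assumption 4.1 does. We leave open the threshold for measurements drawn from the model.

## A Preliminaries

We use three results from the literature.

**Lemma A.1** (Brascamp and Lieb, 1976; see also Bobkov and Ledoux, 2000). *Let $\nu\propto e^{-V}$ on an open convex set, with $V\in C^2$ and $\nabla^2V\succ0$. For smooth $f\in L^2(\nu)$, we have $\mathrm{Var}_\nu f\le\mathbb E_\nu\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle$.*

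**Lemma A.2** (Brigati and Pedrotti, 2024, Theorem 1.4). *Let $\nu\propto e^{-V+f}$ on $\mathbb R^d$, where $V$ is $1$-strongly convex and $f$ is $G$-Lipschitz. Then $\nu$ is the image of $\gamma$ under an $e^{G^2/2+2G}$-Lipschitz map. Consequently it satisfies $\alpha$-LSI with $\alpha=e^{-G^2-4G}$.*

**Lemma A.3** (Vempala and Wibisono, 2019, Lemma 3). *Suppose $\nu$ satisfies $\alpha$-LSI and has an $S$-Lipschitz score, and let $\delta\le\alpha/(4S^2)$. If one LMC step towards $\nu$ takes $\rho$ to $\rho^+$, then*
$$\mathsf{KL}(\rho^+\|\nu)\le e^{-\alpha\delta}\mathsf{KL}(\rho\|\nu)+6\delta^2dS^2.$$

We also use the following consequence of data processing. For every event $E$,

$$\mathsf{KL}(\nu\|\nu')\ge\nu(E)\log\frac1{\nu'(E)}-\log2.\tag{3}$$

## B Proofs of the Lower Bounds

### B.1 Regularity of the prior

**Lemma B.1.** *If $W$ is admissible and $0<a\le\frac12$, then $(p^W_0,R_a)\in\mathcal I_d$.*

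*Proof.* We have $R_a(0)=0$ and $0\preceq\nabla^2R_a\preceq2aI\preceq I$. The prior is a mixture of centered Gaussians with covariance at most $I$, so $\mathfrak m=1$. It remains to bound $\nabla^2\log p_0^W$.

**Step 1. The mixing density.** We claim that on $Q^2$,

$$\nabla^2\log F_W\preceq\frac n{20}I,\qquad\|\nabla\log F_W\|_\infty\le\frac n{20}.\tag{4}$$

The bumps have disjoint supports. So near any point either $F_W=1$, or $F_W=1+w(P(\zeta)-1)$, where $w\in[\frac12,\frac32]$, $\zeta=\zeta_{ij}$ and $P(\zeta)=(1+\zeta)^M$. In the second case write $\log F_W=U(\zeta)$. Since $F_W\ge P/2$ and $PP''\le(P')^2$,

$$0\le U'\le3M,\qquad U''=\frac{w(1-w)P''+w^2\big(PP''-(P')^2\big)}{F_W^2}\le\frac{M^2}{P}.$$

The function $\zeta$ is nonnegative on $\mathbb R^{4k}$ and has a $(C_0/k)$-Lipschitz gradient, so $\|\nabla\zeta\|^2\le2C_0\zeta/k$. Also $M\zeta\le P$. Hence

$$\nabla^2\log F_W=U'\nabla^2\zeta+U''\nabla\zeta\nabla\zeta^\top\preceq\frac{5MC_0}kI,\qquad\|\nabla\log F_W\|_\infty\le\frac{3MC_0}k.$$

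Since $MC_0/k\le n/100$, this proves (4).

**Step 2. The Hessian of the prior.** In this step $x$ denotes all $4k$ blocks, and $\lambda$ all $4k$ precisions. For a unit vector $\xi=(\xi_b)$,

$$\xi^\top\nabla^2\log p_0^W(x)\,\xi=-\sum_b\mathbb E[\lambda_b\mid x]\,\|\xi_b\|^2+\mathrm{Var}\Big(\sum_b\lambda_b\langle x_b,\xi_b\rangle\,\Big|\,x\Big).$$

The first term lies in $[-2,-1]$. The law of $\lambda$ given $x$ is proportional to $e^{-V}$ on $(1,2)^{4k}$, where

$$V(\lambda)=\sum_b\Big(\frac{\lambda_b\|x_b\|^2}2-\frac n2\log\lambda_b-\log(\lambda_b-1)\Big)-\log F_W(\lambda).$$

By (4), and since $\frac18-\frac1{20}\ge\frac1{16}$, we have $\nabla^2V\succeq\mathrm{diag}\big(\frac n{16}+(\lambda_b-1)^{-2}\big)$. Lemma A.1 bounds the variance term by

$$\sum_b\|\xi_b\|^2\,\|x_b\|^2\min\Big\{\frac{16}n,\ \mathbb E[(\lambda_b-1)^2\mid x]\Big\}.$$

If $\|x_b\|^2\le3n$, the coefficient of $\|\xi_b\|^2$ is at most $48$.

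Otherwise, condition also on the other precisions. Then $y=\lambda_b-1$ has density proportional to $ye^{-h(y)}$ on $(0,1)$, where

$$h'\ge\frac{\|x_b\|^2}2-\frac n2-\frac n{20}\ge\frac{\|x_b\|^2}4.$$

Its likelihood ratio against the Gamma law of shape $2$ and rate $\|x_b\|^2/4$ is nonincreasing, so it is stochastically smaller than that law. Thus $\mathbb E[y^2\mid x]\le96/\|x_b\|^4$, and the coefficient is at most $96/(3n)\le32$.

We conclude that $-2I\preceq\nabla^2\log p_0^W\preceq48I$. ∎

### B.2 The posterior reveals the index

Define $\hat\chi(x)\in\{\pm1\}^k$ by $\hat\chi_l=+1$ if $\|x_{2l-1}\|>\|x_{2l}\|$, and $\hat\chi_l=-1$ otherwise. Let $E_j$ be the event that $\hat\chi(x)$ is at Hamming distance less than $k/8$ from $\chi^j$. These events are disjoint and do not depend on the noise level.

**Lemma B.2.** *Let $W$ be admissible with index $J$, let $0<a\le\frac12$, and put $\theta=ae^{-2\tau}$. If $\theta\le\eta/2$ and $n\theta^2\ge10^6$, then $\mu_\tau(E_J)\ge1-3e^{-k/50}$.*

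*Proof.* Let $v_b,v_b'\in[\frac12,1]$ be the block variances of $g_{\tau,\lambda}$ and $g_{\tau,\lambda'}$. A Gaussian integral gives

$$\ell(\lambda,\lambda'):=\iint g_{\tau,\lambda}(x)g_{\tau,\lambda'}(x')e^{-R_a}\,dx\,dx'=\prod_{b=1}^{2k}\big(1+a(v_b+v_b')\big)^{-n/2}.\tag{5}$$

So $\mu_\tau$ is a mixture of the Gaussians $\mathcal G_{\lambda,\lambda'}\propto g_{\tau,\lambda}\,g_{\tau,\lambda'}\,e^{-R_a}$, with mixing measure proportional to $F_W\,\ell\,d\pi\,d\pi$. Define

$$m_\circ=\iint\ell\,d\pi\,d\pi,\qquad m_{ij}=\iint\Psi_{ij}\,\ell\,d\pi\,d\pi.$$

**Step 1. The off-diagonal terms are negligible.** Put $u_b=1+2av_b$ and $u'_b=1+2av_b'$. Both lie in $[1,2]$. With $H(\lambda)=\prod_bu_b^{-n/4}$, equation (5) becomes

$$\ell=H(\lambda)H(\lambda')e^{-\Delta},\qquad\Delta=\frac n4\sum_b\log\Big(1+\frac{(u_b-u_b')^2}{4u_bu_b'}\Big).$$

Here $u_b-u_b'=2\theta(1/\lambda_b-1/\lambda_b')$. Using $y/2\le\log(1+y)\le y$ on $[0,1]$, we get

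$$\frac{n\theta^2}{512}\|\lambda-\lambda'\|^2\le\Delta\le\frac{n\theta^2}4\|\lambda-\lambda'\|^2.$$

For $i\ne j$, this gives $\Delta\ge2\cdot10^{-4}n\theta^2k$ on $(B_i\times B_j)\cap Q^2$. On $(B_J\times B_J)\cap Q^2$ it gives $\Delta\le10^{-4}n\theta^2k$.

The centers $z^i$ are coordinate permutations of one another, and $\pi$ and $H$ are permutation invariant. Hence $\iint\Psi_{ij}H(\lambda)H(\lambda')\,d\pi\,d\pi$ is the same for all pairs $(i,j)$. It follows that $m_{ij}\le e^{-100k}m_{JJ}$ for $i\ne j$, and

$$\sum_{i\ne j}W_{ij}m_{ij}\le\tfrac32\,4^ke^{-100k}m_{JJ}\le e^{-k}m_{JJ}.$$

**Step 2. The constant term is negligible.** Each quantity $1+a(v_b+v_b')$ is at least $1$ and ranges over an interval of length $\theta$. So $\max\ell/\min\ell\le e^{\theta nk}$.

We have $\zeta_{JJ}=1$ whenever all $4k$ coordinates are within $1/200$ of $(z^J,z^J)$. This cube has $\pi\otimes\pi$ measure at least $200^{-4k}\ge e^{-22k}$. The hypotheses imply $\eta n\ge10^6$, and therefore

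$$\frac{m_\circ}{m_{JJ}}\le\frac{e^{\theta nk+22k}}{2^M-1}\le4\exp\big(22k-(\log2-\tfrac12)\eta nk\big)\le e^{-k}.$$

By Steps 1 and 2, the mixing measure gives $B_J\times B_J$ probability at least $1-2e^{-k}$.

**Step 3. Decoding.** Fix $(\lambda,\lambda')\in(B_J\times B_J)\cap Q^2$, and write $s=e^{-2\tau}\ge2\theta$. Under $\mathcal G_{\lambda,\lambda'}$ the blocks $x_b$ are independent, with

$$x_b\sim\mathcal N(0,\omega_b^{-1}I_n),\qquad\omega_b=\frac1{v_b}+\frac1{v_b'+1/a}\in\big[1,\tfrac52\big].$$

Call $l\in[k]$ *regular* if coordinates $2l-1$ and $2l$ of both $\lambda$ and $\lambda'$ are within $\frac18$ of those of $z^J$. At most $64\cdot2k/10^4=0.0128k$ indices are not regular.

Suppose $l$ is regular and $\chi^J_l=+1$; the other sign is symmetric. Then $\lambda_{2l}-\lambda_{2l-1}\ge\frac14$, and likewise for $\lambda'$. Hence $v_{2l-1}-v_{2l}\ge s/16$ and $v'_{2l-1}\ge v'_{2l}$. It follows that $\omega_{2l}-\omega_{2l-1}\ge s/16$, and so $\omega_{2l-1}^{-1}-\omega_{2l}^{-1}\ge s/100$.

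Thus $\|x_{2l-1}\|^2-\|x_{2l}\|^2$ has mean at least $ns/100$ and variance at most $4n$. By Chebyshev's inequality, $\hat\chi_l\ne\chi^J_l$ with probability at most $4\cdot10^4/(ns^2)\le0.01$.

These errors are independent. By Hoeffding's inequality, at most $0.11k$ regular indices are wrong, except with probability $e^{-k/50}$. Since $0.11+0.0128<\frac18$, we get $\mathcal G_{\lambda,\lambda'}(E_J)\ge1-e^{-k/50}$. Together with Steps 1 and 2, this proves the lemma. ∎

### B.3 The scores hide the index

**Lemma B.3.** *For every $u\ge0$, a query to $\nabla\log p^W_u$ can be answered from at most $d^2$ products $y^\top W$, where the vectors $y$ depend only on the query.*

*Proof.* Let $A_0(x)=\int g_{u,\lambda}(x)\,d\pi(\lambda)$. For $m\ge1$, let $A_m(x)\in\mathbb R^N$ have entries $\int\beta_i(\lambda)^mg_{u,\lambda}(x)\,d\pi(\lambda)$. By the binomial theorem, the right side of (1) equals

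$$A_0(x)A_0(x')+\sum_{m=1}^M\binom Mm A_m(x)^\top W A_m(x').$$

The value and gradient of this function are determined by the products $A_m(x)^\top W$ and $\partial_lA_m(x)^\top W$, for $m\le M$ and $l\le2nk$. There are $M(2nk+1)\le d^2$ of them. The score is the gradient divided by the value. ∎

**Lemma B.4.** *Let $N\ge16$ and $h>0$. Let $\Gamma$ be an $N\times N$ matrix with zero diagonal and independent standard Gaussian entries elsewhere. Let $J$ be uniform on $[N]$ and independent of $\Gamma$. Any algorithm making at most $\sqrt N$ adaptive queries $y\mapsto y^\top(\Gamma+he_Je_J^\top)$ outputs $J$ with probability at most $(h+2)N^{-1/8}$.*

*Proof.* Condition on the algorithm's randomness. By linearity we may assume that its queries $y_1,\dots,y_q$ are orthonormal. Call its output $\hat J$. Write $\mathbb P_0$ for probabilities when the matrix is $\Gamma$, and $\mathbb P_j$ when it is $\Gamma+he_je_j^\top$.

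Put $\epsilon=N^{-1/4}\le\frac12$. Let $\mathcal A_j$ be the algorithm modified to abort just before any query that would make $\sum_my_m(j)^2$ exceed $\epsilon$. We bound the divergence between the transcripts of $\mathcal A_j$ under $\mathbb P_0$ and $\mathbb P_j$.

First consider fixed orthonormal queries $y_1,\dots,y_m$ such that $w=(y_1(j),\dots,y_m(j))$ has $\|w\|^2\le\epsilon$. The answers form an $m\times N$ matrix with independent columns. Only column $j$ has different laws in the two cases, namely $\mathcal N(0,I-ww^\top)$ and $\mathcal N(hw,I-ww^\top)$. The $\mathsf{KL}$ divergence between them is

$$\Phi_m=\frac{h^2\|w\|^2}{2(1-\|w\|^2)}\le h^2\epsilon.$$

These two Gaussians have the same covariance. So the divergence between the conditional laws of the $m$-th answer, given the earlier answers, does not depend on the values of those answers. By the chain rule it equals $\Phi_m-\Phi_{m-1}$.

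In the adaptive experiment each query is a function of the earlier answers. The conditional law of the next answer is therefore the same as if the realized queries had been fixed in advance. The chain rule telescopes, and the transcripts of $\mathcal A_j$ have divergence at most $h^2\epsilon$.

Apply Pinsker's inequality to the event that $\mathcal A_j$ aborts or outputs $j$. This gives

$$\mathbb P_j(\hat J=j)\le\mathbb P_0\Big(\sum_{m\le q}y_m(j)^2>\epsilon\Big)+\mathbb P_0(\hat J=j)+h\sqrt\epsilon.$$

We always have $\sum_j\sum_my_m(j)^2=q\le\sqrt N$. Averaging over $j$ bounds the success probability by $N^{-1/4}+N^{-1}+hN^{-1/8}$. ∎

### B.4 Completing the proofs

**Proof of Theorem 4.2.** Set

$$n=\lceil4\cdot10^6\,\eta^{-2}e^{4t}\rceil,\qquad k=\lfloor d/(4n)\rfloor,\qquad a=\eta/2.$$

When $\Lambda\ge C$, we have $k\asymp\Lambda$ and $nk\ge d/8$, and $k$ is as large an absolute constant as we need. The hypotheses of Lemma B.2 hold for every $\tau\in[0,t]$.

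Take $\Gamma$ and $J$ as in Lemma B.4, with $h=\sqrt{24k}$, and put

$$W=\mathbf 1\mathbf 1^\top-I+h^{-1}(\Gamma+he_Je_J^\top).$$

This matrix is admissible with index $J$, except with probability at most $2N^2e^{-h^2/8}\le2\cdot4^ke^{-3k}\le\frac12$.

Consider a sampler making at most $e^{k/16}/d^2$ queries. Simulate it using the formula in Lemma B.3, answering $0$ if a denominator vanishes. Output $j$ if its sample lies in $E_j$, and an arbitrary index if it lies in none of these events. This uses at most $e^{k/16}\le\sqrt N$ products, and the simulation is exact whenever $W$ is admissible.

By Lemma B.4, there is an admissible $W$, with some index $J$, for which

$$\rho(E_J)\le2(h+2)e^{-k/64}\le e^{-k/100}.$$

The instance $(p^W_0,R_a)$ lies in $\mathcal I_d$ by Lemma B.1. Lemma B.2 gives $\mu_\tau(E_J^c)\le e^{-k/100}$ for all $\tau\le t$. Hence $\mathsf{TV}(\rho,\mu_\tau)\ge1-2e^{-k/100}$. Applying (3) to $E_J$ and to $E_J^c$ shows that both $\mathsf{KL}$ divergences are at least $k/200-\log2$. ∎

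**Proof of Theorem 4.3.** Keep the same $n$ and $k$. Take $a=\frac12$ and $t_1=\frac12\log(1/\eta)$, and let $\mathcal F$ consist of the priors $p_0^W$ with $W$ admissible. Lemma B.2 applies for all $\tau\in[t_1,t]$, so the preceding proof gives part 2.

For part 1, let $\mu^\circ$ be the posterior at $\tau=0$ for $W=0$. It is a product over the pairs $(x_b,x_b')$, and each factor is an explicit Gaussian mixture with a two-dimensional mixing parameter.

Put $\Sigma=\sum_b(4-\lambda_b-\lambda_b')$. At $\tau=0$, equation (5) gives

$$\bar\ell:=(3/2)^{nk}\ell=\prod_b\Big(1+\tfrac13\big(\tfrac1{\lambda_b}+\tfrac1{\lambda_b'}-1\big)\Big)^{-n/2}.$$

Since $\frac{2-y}4\le\frac1y-\frac12\le\frac{2-y}2$ on $[1,2]$, we have $e^{-n\Sigma/12}\le\bar\ell\le e^{-n\Sigma/48}$.

On the support of any bump, Cauchy–Schwarz gives $\Sigma\ge2k-2\sqrt2\,k/100\ge1.92k$. So $\bar\ell\le e^{-nk/25}$ there. On the corner $[1.99,2]^{4k}$, whose $\pi\otimes\pi$ measure is at least $e^{-22k}$, we have $\bar\ell\ge e^{-nk/300}$. Finally, $0\le F_W-1\le\frac32 2^M\le\frac32e^{nk/100}$. Since $n\ge10^6$,

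$$\mathsf{TV}(\mu_0,\mu^\circ)\le\frac{\iint(F_W-1)\bar\ell\,d\pi\,d\pi}{\iint\bar\ell\,d\pi\,d\pi}\le\tfrac32\exp\Big(\frac{nk}{100}-\frac{nk}{25}+\frac{nk}{300}+22k\Big)\le e^{-nk/50}\le e^{-d/400}.\qquad∎$$

**Proof of Corollary 4.7.** Use the instances of Theorem 4.2 with $t=1$ in dimension $\lceil d/2\rceil$. Append a vector $x''$ of $m=\lfloor d/2\rfloor$ independent $\mathcal N(0,\frac12)$ coordinates on which $R$ does not depend. The enlarged instances lie in $\mathcal I_d$. The scores of $x''$ are known, so Theorem 4.2 supplies an instance with $\mathsf{TV}(\rho,\mu_\tau)\ge\frac12$ for all $\tau\le1$.

Suppose $\mathsf{TV}(\rho,\mu_\tau)<\frac12$ for some $\tau>1$. Let $E=\{\|x''\|^2\ge0.7m\}$. The coordinates of $x''$ have variance at least $0.9$ under $\mu_\tau$, so $\mu_\tau(E)\ge\frac34$ and $\rho(E)\ge\frac14$. A Chernoff bound gives $\mu_0(E)\le e^{-cd}$.

Let $\rho''$ be the $x''$-marginal of $\rho$. By (3) and the Gaussian log-Sobolev inequality,

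$$\mathsf{FI}\big(\rho''\,\|\,\mathcal N(0,I/2)\big)\ge4\,\mathsf{KL}\big(\rho''\,\|\,\mathcal N(0,I/2)\big)\ge cd.$$

Since $x''$ is independent of the other coordinates under $\mu_0$, conditional Jensen bounds the left side by $\mathsf{FI}(\rho\|\mu_0)$. ∎

## C Proofs for Annealed Langevin

Let $f_t=\log(p_t/\gamma)$, so that $\mu_t\propto\mu_\infty e^{f_t}$. Write $[x]=\|x\|+\sqrt d$.

**Lemma C.1.** *If $s_t\le\frac12$, then*

$$\|\nabla f_t(x)\|\le10s_t[x],\quad\|\nabla^2f_t(x)\|_{\rm tr}\le34s_t[x]^2,\quad|\partial_tf_t(x)|\le100s_t[x]^2,\quad|f_t(x)|\le50s_t[x]^2.$$

*Proof.* Put $\sigma^2=1-e^{-2t}\ge\frac12$. Let $\nu$ be the law of $X\sim p_0$ given that its noised version equals $x$:

$$\frac{d\nu}{dp_0}(z)=\frac1Z\exp\Big(\frac{e^{-t}\langle x,z\rangle}{\sigma^2}-\frac{e^{-2t}\|z\|^2}{2\sigma^2}\Big).$$

Let $y=e^{-t}\mathbb E_\nu X$. The prior is centered and $\mathbb E_{p_0}\|X\|^2\le\mathfrak m^2d$, so Jensen's inequality gives $\log Z\ge-s_td$. Therefore

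$$\mathsf{KL}(\nu\|p_0)+\frac{e^{-2t}}{2\sigma^2}\mathbb E_\nu\|X\|^2\le2\|x\|\|y\|+s_td.\tag{6}$$

The Donsker–Varadhan inequality for linear functions, together with Assumption 4.1(i), gives $\|\mathbb E_\nu X\|^2\le2\mathfrak m^2\mathsf{KL}(\nu\|p_0)$. With (6), this yields $\|y\|^2\le4s_t\|x\|\|y\|+2s_t^2d$. Hence $\|y\|\le4s_t[x]$, and the right side of (6) is at most $8s_t[x]^2$.

The first two bounds now follow from Tweedie's formulas,

$$\nabla f_t=\frac{y-e^{-2t}x}{\sigma^2},\qquad\nabla^2f_t=\frac{e^{-2t}}{\sigma^4}\mathrm{Cov}_\nu(X)-\frac{e^{-2t}}{\sigma^2}I.$$

The Ornstein–Uhlenbeck equation reads $\partial_tf_t=\mathrm{tr}\,\nabla^2 f_t+\|\nabla f_t\|^2-\langle x,\nabla f_t\rangle$, which gives the third bound. Integrating that bound over $[t,\infty)$ gives the fourth, because $f_u\to0$ pointwise. ∎

**Lemma C.2.** *If $\nu\propto\gamma e^{-R+f}$ and $\|\nabla f(x)\|\le[x]/4$ for all $x$, then $\nu(\|x\|\ge5D+h)\le e^{-h^2/8}$ for all $h\ge0$.*

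*Proof.* For a unit vector $\omega$, let $g(u)=u^{d-1}\nu(\mathfrak x+u\omega)$. The function $R$ is nondecreasing along this ray. So for $u\ge4D$,

$$(\log g)'(u)\le\frac du-(u-\mathfrak D)+\frac{u+D}4\le\frac32D-\frac34u\le-\frac u4.$$

Hence $g(u+h)\le e^{-h^2/8}g(u)$ for $u\ge4D$. Integrate over $u\ge4D$ and over $\omega$, and use $\|\mathfrak x\|\le D$. ∎

**Proof of Lemma 4.4.** The measure $\mu_\infty$ satisfies $1$-LSI. By Lemmas C.1 and C.2,

$$\mathsf{KL}(\mu_t\|\mu_\infty)\le\tfrac12\mathbb E_{\mu_t}\|\nabla f_t\|^2\le50s_t^2\,\mathbb E_{\mu_t}[x]^2\le Cs_t^2D^2.\qquad∎$$

**Proof of Theorem 4.5.** Let $C_1$ be a large absolute constant, fixed in Step 4. Put

$$L=\log\frac{2+\mathfrak R}\varepsilon,\qquad r^2=C_1(D^2+L),\qquad G=30s_tr\le\frac r{20},\qquad\alpha=e^{-G^2-4G}.$$

**Step 1. Truncation.** Fix a smooth radial map $\psi_1:\mathbb R^d\to\mathbb R^d$ that is the identity on the unit ball, is $1$-Lipschitz, takes values in the ball of radius $2$, and has second derivative bounded by an absolute constant. For $u\ge t$, define

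$$\tilde f_u(x)=f_u\big(r\psi_1(x/r)\big),\qquad\tilde\mu_u\propto\mu_\infty e^{\tilde f_u}.$$

Lemma C.1 gives $\|\nabla\tilde f_u(x)\|\le\min\{G,[x]/4\}$. By Lemma A.2, each $\tilde\mu_u$ satisfies $\alpha$-LSI, and so does $\mu_\infty$.

Let $S=\mathfrak R+C_2r^2$, where $C_2\ge1$ is an absolute constant independent of $C_1$. For large enough $C_2$, Lemma C.1 shows that the scores of these measures are $S$-Lipschitz, and that $|\tilde f_u|\le S$ and $|\partial_u\tilde f_u|\le S$. Choose

$$\delta=\frac{\alpha\varepsilon^2}{40dS^2},\qquad K=\Big\lceil\frac{40S^2}{\alpha\delta\varepsilon^2}\Big\rceil,\qquad\kappa=K\delta.$$

The *truncated chain* is ALMC with $\tilde\mu_u$ in place of $\mu_u$.

**Step 2. The truncated chain converges.** Let $u_j=t+1-j/K$. Let $H_j$ be the $\mathsf{KL}$ divergence of the chain's law after $j$ annealing steps from $\tilde\mu_{u_j}$.

Initially $\mathsf{KL}(\gamma\|\mu_\infty)\le\mathbb E_\gamma R\le\mathfrak RD^2/2\le S^2$. By Lemma A.3 and $1-e^{-\alpha\delta}\ge\alpha\delta/2$, the divergence after the warm start is at most $S^2+12\delta dS^2/\alpha\le2S^2$.

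Changing the unnormalized log-density of the target by at most $b$ changes the divergence by at most $2b$. Thus $H_0\le4S^2$, and

$$H_{j+1}\le e^{-\alpha\delta}H_j+6\delta^2dS^2+2S/K.$$

Unrolling this recursion gives

$$H_K\le4S^2e^{-\alpha\delta K}+\frac{12\delta dS^2}\alpha+\frac{4S}{\alpha\delta K}\le\frac{\varepsilon^2}2.$$

By Pinsker's inequality, the output of the truncated chain is within $\varepsilon/2$ of $\tilde\mu_t$ in $\mathsf{TV}$.

**Step 3. The truncated chain stays in the ball.** Let $\bar x$ minimize $\|x\|^2/2+R(x)$. Comparison with $\mathfrak x$ shows that $\|\bar x\|\le\mathfrak D$. The map $x\mapsto x-\delta(x+\nabla R(x))$ fixes $\bar x$ and is $(1-\delta)$-Lipschitz.

Let $U_j=\|\tilde X_j-\bar x\|^2$, where $\tilde X_j$ runs over the iterates of both phases. The conditional mean of $\tilde X_{j+1}-\bar x$ has squared norm at most

$$\big((1-\delta)\sqrt{U_j}+\delta G\big)^2\le(1-\delta)U_j+\delta G^2.$$

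For a fixed vector $v$ and $\xi\sim\gamma$,

$$\mathbb E\,e^{\|v+\sqrt{2\delta}\xi\|^2/8}=(1-\delta/2)^{-d/2}\exp\Big(\frac{\|v\|^2}{8(1-\delta/2)}\Big).$$

Combining these two facts with Jensen's inequality gives

$$\log\mathbb Ee^{U_{j+1}/8}\le(1-\delta/2)\log\mathbb Ee^{U_j/8}+\delta d/2+\delta G^2/4.$$

The initial value is at most $D^2$, so by induction $\log\mathbb Ee^{U_j/8}\le D^2+G^2$ for all $j$. Since $r\ge2\mathfrak D$, Markov's inequality gives

$$\mathbb P(\|\tilde X_j\|\ge r)\le\exp(D^2+G^2-r^2/32).$$

**Step 4. Removing the truncation.** We have $K\le CdS^4\alpha^{-2}\varepsilon^{-4}$ and $\alpha^{-2}\le e^{3G^2+16}$. Thus

$$\log(2K+1)\le3G^2+C_3(\log r+L),\tag{7}$$

where $C_3$ is independent of $C_1$. There are at most $2K+1$ iterates, and $4G^2\le r^2/100$. So the probability that some iterate has norm at least $r$ is at most

$$\exp\big(D^2+C_3(\log r+L)-r^2/50\big).$$

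We fix $C_1\ge100$ large enough that this is at most $\varepsilon/4$. Outside this event, the true and truncated chains coincide when driven by the same noise.

The measures $\mu_t$ and $\tilde\mu_t$ have the same conditional law on the ball of radius $r$. By Lemma C.2, each has mass at most $e^{-r^2/32}\le\varepsilon/4$ outside it. So $\mathsf{TV}(\mu_t,\tilde\mu_t)\le\varepsilon/4$.

Adding the three errors gives $\mathsf{TV}(\rho,\mu_t)\le\varepsilon$. The bound on $\kappa/\delta=K$ follows from (7) and $G^2=900C_1s_t^2(D^2+L)$.

**Step 5. The $\mathsf{KL}$ bound.** Let $g$ be the density of $\mathcal N(0,2I)$. Lemma C.1 gives $f_t\le(\|x\|^2+d)/4$, so $p_t\le e^dg$. By Jensen's inequality, $\mathbb E_{p_t}e^{-R}\ge e^{-\mathfrak RD^2}$. Hence the ratio $w=\mu_t/\rho'$ is at most $e^{(1+\mathfrak R)D^2}/\varepsilon$.

Now use $w\log w\le(w-1)_+(1+\log\sup w)$, together with $\mathbb E_{\rho'}(w-1)_+=\mathsf{TV}(\rho',\mu_t)\le2\varepsilon$. ∎

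## D An Explicit Prior Does Not Help

**Proof of Proposition 4.8.** Each component has covariance at most $\frac32I$, so $\mathfrak m^2=\frac32$. For one factor of the prior, the Hessian of the log-density is $-\mathbb E[\lambda\mid x]I+\mathrm{Var}(\lambda\mid x)\,xx^\top$, where $\lambda\in\{\frac23,\frac43\}$ is the precision. Since $\mathrm{Var}(\lambda\mid x)\le\min\{1,2^{m/2}e^{-\|x\|^2/3}\}$, we get $\mathfrak L=O(m)=O(d)$.

We reduce from positive one-in-three satisfiability. In this problem each clause consists of three distinct variables, exactly one of which must be true. It is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). After adding unused variables, we may assume that there are $k$ variables and at most $k$ clauses $\mathcal C_l$. Set

$$n=3\big\lceil(2\cdot10^4k^3)^{1/(4\epsilon)}\big\rceil,\qquad m=n(k+1),\qquad d=mk,\qquad s=e^{-2t(d)}.$$

Then $d$ is polynomial in $k$, and $ns^2\ge d^{4\epsilon}/(k(k+1))\ge10^4k$.

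Give variable $i$ one factor of the prior, split into blocks $x_{i,0},\dots,x_{i,k}\in\mathbb R^n$. Variance $\frac32$ means true and variance $\frac34$ means false. After noising, these variances are $1+s/2$ and $1-s/4$. Let $y\in\mathbb R^n$ repeat the pattern $(1,1,4)$, so that $\|y\|^2=6n$, and put

$$R(x)=\frac16\sum_l\Big\|\sum_{i\in\mathcal C_l}x_{i,l}-y\Big\|^2.$$

Different clauses use disjoint blocks, so $\nabla^2R\preceq I$. Setting each used block to $y/3$ and the others to zero gives a zero of $R$ with squared norm at most $2nk\le d$.

Fix an assignment. If clause $l$ has $j$ true variables, its sum of blocks has variance $3+6z$ per coordinate, where $z=s(j-1)/8$. Its factor in the marginal likelihood of the assignment is

$$(2e)^{-n/2}e^{-n\varphi(z)/2},\qquad\varphi(z)=\log(1+z)+\frac1{1+z}-1.$$

We have $\varphi(0)=0$ and $\varphi'(z)=z/(1+z)^2$, so $\varphi(z)\ge z^2/4$ for $|z|\le\frac14$. Each violated clause therefore multiplies the weight of an assignment by at most $e^{-ns^2/512}$. If the formula is satisfiable, the unsatisfying assignments have total posterior probability at most $2^ke^{-ns^2/512}\le0.01$.

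The blocks $x_{i,0}$ do not appear in $R$. Declare variable $i$ true when $\|x_{i,0}\|^2>n$. By Chebyshev's inequality and a union bound, this recovers the latent assignment except with probability $72k/(ns^2)\le0.01$.

A sample from a law within $\mathsf{TV}$ distance $\frac14$ of $\mu_{t(d)}$ thus yields a satisfying assignment with probability above $\frac12$, whenever one exists. The assignment can be checked in polynomial time, so a polynomial-time sampler would imply $\mathsf{NP}=\mathsf{RP}$. ∎
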